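# Lower Bounds for Monotone Inducing-Path Constraints, and a Near-Optimal Monotone Constraint for Directed-Backboned Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural causal models constrained by a partial ancestral graph (PAG) search over causal diagrams through continuous adjacency masks. Their most expensive structural constraint forbids inducing paths between non-adjacent variables. Yang, Ejaz, Pan and Bareinboim evaluate it in $O(kn^5)$ operations for $n$ variables and paths of at most $k$ edges, taking $k\ge n-1$ for exactness. We study how far this cost can be lowered by *monotone* constraints, in which every operation is nondecreasing in its arguments, as it is in theirs.

On unrestricted acyclic masks, we prove that $\Omega(n^4/\log^4 n)$ operations are necessary in the worst case. For every fixed $k\ge4$, this is tight up to the logarithmic factor. On directed-backboned masks that satisfy the acyclicity and non-collider constraints, we give a smooth monotone constraint that has the same zeros as the original and costs $O(n^3\log n)$. We then show that, for some PAGs, every monotone constraint that keeps this model class sound and counterfactually expressive needs $\Omega(n^3/\log^3 n)$ operations. The lower bounds use no complexity conjecture, but they do require monotonicity.

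## 1 Introduction

Gradient-based search over causal structures relies on writing graphical properties as equations in weighted adjacency matrices. For several properties these equations are short. Acyclicity is expressed by the trace of one matrix exponential [14], and one more entrywise product expresses ancestrality or bow-freeness [2].

Yang et al. [12] bring this approach to inference over a Markov equivalence class (MEC). Their PAG-constrained neural causal models ($\mathcal P$-NCMs) bound counterfactual queries by optimizing over diagrams and mechanisms together. To remain in the MEC, a diagram must have no inducing path between variables that are non-adjacent in the PAG. Their *projected adjacency constraint* enforces this with a separate sum of matrix powers for each pair, at cost $O(kn^5)$, or $O(n^6)$ for paths of all lengths. They list a cheaper formulation as an open direction.

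Earlier work does not indicate how much cheaper it can be. Hu and Evans [4] find all pairs joined by inducing paths in $O(n^2e)$ time for a graph with $e$ edges, but they use graph search, which does not supply a differentiable penalty. Nazaret et al. [5] prove limitations of acyclicity constraints that concern numerical stability. We know of no earlier lower bound on the cost of an inducing-path constraint. We contribute the following.

1. We prove that monotone constraints for projected adjacency on unrestricted acyclic masks need $\Omega(n^4/\log^4n)$ operations in the worst case (Thm. 1). In particular, a cancellation-free matrix formula in the style of [2, 14] needs $\Omega(n/\log^4 n)$ matrix operations (Cor. 1).
2. We give a constraint that uses $O(\log n)$ matrix products and, together with the other constraints of [12], defines exactly the same $\mathcal P$-NCMs (Thm. 2).
3. We prove that its worst-case cost is optimal among monotone constraints up to a factor $O(\log^4 n)$. This holds even if a constraint may discard diagrams, as long as it preserves counterfactual expressiveness (Thm. 3).

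The lower bounds use the approximation method of Razborov [7] and Alon and Boppana [1], which Pudlák [6] extended to real-valued gates, together with Tseitin's parity contradiction [11]. Our Lemma 3 adapts their arguments. The new steps are the embeddings into causal diagrams and the contraction argument behind Thm. 2.

## 2 Preliminaries

**Causal Diagrams.** A causal diagram has directed and bidirected edges on $n$ variables and no directed cycle. A pair joined by both kinds of edge is a *bow*. Each variable counts as its own ancestor. An *inducing walk* between $x\ne y$ is a walk inside $\mathrm{An}(\{x,y\})$ on which every internal occurrence of a vertex is a collider. It is an *inducing path* if no vertex repeats.

**MAGs and PAGs.** A diagram induces a maximal ancestral graph (MAG), whose adjacent pairs are those joined by inducing paths and whose edge marks record ancestry [8]. A PAG $\mathcal P$ displays the marks shared by a class of Markov-equivalent MAGs. Its MEC consists of the diagrams that induce these MAGs. As in [12], there is no selection bias, so the edges of $\mathcal P$ are $\to$, $\circ\!\!\to$, $\circ\!\!-\!\!\circ$ and $\leftrightarrow$.

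We write $\mathfrak S^-$ for the indicator matrix of distinct non-adjacent pairs of $\mathcal P$. A diagram satisfies *projected adjacency* if no such pair is joined by an inducing path.

**Adjacency Masks.** A mask $\mathbf m=(\mathbf m^D,\mathbf m^B)$ is a pair of matrices in $[0,1]^{n\times n}$ with zero diagonals and $\mathbf m^B$ symmetric. Its graph has $u\to v$ when $m^D_{uv}>0$ and $u\leftrightarrow v$ when $m^B_{uv}>0$. On every acyclic mask, the constraint $p^{\mathcal P}$ of [12, Def. 6] vanishes exactly when projected adjacency holds [12, Prop. 5].

The *backbone parameterization* [12, Def. 4] restricts the masks as follows.

- Directed entries equal 1 along the edges $\to$ and $\circ\!\!\to$, satisfy $m^D_{uv}+m^D_{vu}=1$ on the edges $\circ\!\!-\!\!\circ$, and are 0 elsewhere.
- Bidirected entries equal 1 on the edges $\leftrightarrow$, are 0 on visible edges and non-adjacent pairs, and are free elsewhere.

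A mask is *admissible* if it follows this parameterization, is acyclic, and satisfies the non-collider constraint, which says that no ordered non-collider of $\mathcal P$ is a collider in its graph. The masks of $\mathcal P$-NCMs are the admissible masks with $p^{\mathcal P}=0$. Appendix A lists the facts we use about visible edges and ordered non-colliders.

**Structural Causal Models.** A structural causal model (SCM) induces the diagram with $u\to v$ when $u$ is an argument of the mechanism of $v$, and $u\leftrightarrow v$ when their exogenous arguments are shared or dependent. We write $\mathbf P^{\mathcal L_3}$ for its collection of counterfactual distributions.

## 3 Constraints on Unrestricted Masks

### 3.1 Monotone Programs

**Definition 1** (Monotone Program). A *monotone program of size $s$* is a list of $s$ operations. Each applies a function $\varphi:\mathbb R^2\to\mathbb R$, nondecreasing in both arguments, to inputs, constants or earlier results. The last result is the output.

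The functions $\varphi$ are otherwise arbitrary, and the program may depend on $\mathcal P$ in any way. Preprocessing the PAG is therefore free. An operation that is nondecreasing on $[0,1]^2$ or $[0,\infty)^2$ is extended to $\mathbb R^2$ by clipping its arguments.

**Example 1** (Monotone Operations). Sums, products of nonnegative numbers, minima, maxima, sigmoids, log-sum-exp and subtraction of a constant are all allowed. So is $1-(1-a)(1-b)$ on $[0,1]^2$. On acyclic masks, $e^{\mathbf m^D}-I$ is a polynomial in $\mathbf m^D$ with nonnegative coefficients. Hence $p^{\mathcal P}$ is computed by a monotone program. ■

### 3.2 A Quartic Lower Bound

A first saving is routine: for each pair, one can propagate a vector in place of a matrix.

**Proposition 1.** *[Bounded-Length Constraint] For every PAG and every $k\ge2$, there is a monotone polynomial program of size $O(kn^4)$ that vanishes on an acyclic mask exactly when no non-adjacent pair is joined by an inducing path with at most $k$ edges.*

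For fixed $k\ge4$, no further polynomial saving is possible. This remains true for a program that only ranks violating diagrams above the others.

**Theorem 1.** *[Lower Bound for Unrestricted Masks] For every large $n$ there is a PAG $\mathcal P$ on $n$ variables with the following property. Let $\pi$ be a monotone program such that $\pi(\mathbf m)>\pi(\mathbf m')$ for all acyclic $0/1$ masks $\mathbf m,\mathbf m'$ where*

1. *$\mathbf m$ has a four-edge inducing path between variables non-adjacent in $\mathcal P$, and*
2. *$\mathbf m'$ satisfies projected adjacency.*

*Then $\pi$ has size $\Omega(n^4/\log^4n)$.*

**Example 2** (Six Tests on One Path). Consider
$$x\leftrightarrow y'\leftrightarrow a\leftrightarrow b\leftrightarrow y,\qquad y'\to y,\quad a\to x,\quad b\to x,$$
where $y'$ is a copy of $y$. The bidirected path is inducing. Its four edges, together with $a\to x$ and $b\to x$, correspond to the six pairs of $\{x,y,a,b\}$. In this way a 4-clique produces an inducing path.

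The converse fails, because an inducing path can alternate between many vertices of types $a$ and $b$. Known lower bounds for clique detection therefore do not apply directly. The proof uses graphs in which a parity bit is conserved along every such alternation. ■

Thm. 1 also rules out short closed forms. A *cancellation-free formula* starts from the masks and from nonnegative constant matrices of dimension $O(n)$. It applies the following *matrix operations*:

- transposition, matrix products, and entrywise sums and products;
- entrywise maps that send 0 to 0 and positive numbers to positive numbers;
- convergent series $\sum_{j\ge1}c_jA^j$ with all $c_j>0$, such as $e^A-I$.

Acyclicity and ancestrality have such formulas with $O(1)$ operations [2, 14].

**Corollary 1.** *[No Short Matrix Formula] For the PAGs of Thm. 1, a cancellation-free formula that vanishes on an acyclic mask exactly when projected adjacency holds uses $\Omega(n/\log^4n)$ matrix operations.*

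## 4 Constraints on Directed-Backboned Masks

The masks used to prove Thm. 1 do not follow the backbone parameterization. We now show that restricting to admissible masks lowers the exponent to three.

### 4.1 The Bow-Contraction Constraint

The graph of an admissible mask is a MAG with bows added (Lemma 2). A MAG has no forbidden inducing path, so every violation uses a bow.

If $b\leftrightarrow a\leftrightarrow v$ and $a\to v$, the two bidirected edges can be replaced by $b\leftrightarrow v$. Shortcuts of this kind are familiar from maximal arid projection [9]. They do not depend on which pair of endpoints is being tested, so one matrix product performs them for all pairs. Long runs of bidirected PAG edges would make this process slow, and we treat those in advance.

**Definition 2** (Parent Blocks). Let $\mathrm{pa}_{\mathcal P}(v)$ be the set of $a$ with $a\to v$ or $a\circ\!\!\to v$ in $\mathcal P$. For $a\in\mathrm{pa}_{\mathcal P}(v)$, let $K_v(a)$ be the connected component of $a$ in the graph formed by the $\leftrightarrow$ edges of $\mathcal P$ inside $\mathrm{pa}_{\mathcal P}(v)$. For any other $a$, let $K_v(a)=\{a\}$. For an $n\times n$ matrix $A$, define
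$$J(A)_{av}=\sum_{u\in K_v(a)}A_{uv}.$$

For each $v$ the blocks partition the variables, so $J$ costs $O(n^2)$ additions.

**Definition 3** (Bow-Contraction Constraint). Let $R=\lceil\log_{3/2}n\rceil$ and $H_0=\mathbf m^B$. With $\odot$ and $\tanh$ acting entrywise, define
$$L_t=J(\mathbf m^D\odot H_t),\qquad H_{t+1}=(\mathbf 1\mathbf 1^\top-I)\odot\tanh\!\big(H_t+H_tL_t+(H_tL_t)^\top\big).$$
The *bow-contraction constraint* is
$$c^{\mathcal P}(\mathbf m)=\big\langle\mathfrak S^-,\;H_R+\mathbf m^DL_R\big\rangle .$$

**Theorem 2.** *[Correctness of Bow Contraction] For every PAG $\mathcal P$, the function $c^{\mathcal P}$ is smooth and nonnegative on masks, and it is computed by a monotone program of size $O(n^3\log n)$. On admissible masks, $c^{\mathcal P}=0$ if and only if projected adjacency holds.*

**Example 3** (Bow Contraction). Take the PAG on $X,Z,W,Y$ in which every pair except $\{X,Y\}$ is joined by $\circ\!\!-\!\!\circ$. Here $J$ is the identity. Orient $W\to Z$, and make both $W$ and $Z$ parents of $X$ and $Y$. Add the edges $X\leftrightarrow Z\leftrightarrow W\leftrightarrow Y$.

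The first round creates $X\leftrightarrow W$ and $Z\leftrightarrow Y$. The second creates $X\leftrightarrow Y$, so $c^{\mathcal P}>0$. If $W\leftrightarrow Y$ is omitted, only $X\leftrightarrow W$ is created and $c^{\mathcal P}=0$. ■

By Thm. 2, substituting $c^{\mathcal P}$ for $p^{\mathcal P}$ leaves the class of $\mathcal P$-NCMs unchanged. The expressiveness and partial identification results of [12, Thms. 2 and 3] therefore carry over.

### 4.2 A Cubic Lower Bound

A cheaper constraint need not have the same zeros. For inference, it is enough to retain some diagrams of the MEC that can express all of its counterfactual distributions. Our lower bound allows this freedom.

**Definition 4** (Adequate Constraint). Given a program $\pi$ and a threshold $\tau$, call a mask *accepted* if it is admissible and $\pi(\mathbf m)\le\tau$. The program is *adequate* for $\mathcal P$ if, for some $\tau$, both of the following hold.

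1. **Soundness:** The graph of every accepted mask lies in the MEC of $\mathcal P$.
2. **Expressiveness:** For every SCM on binary variables whose diagram lies in the MEC, some SCM with the same $\mathbf P^{\mathcal L_3}$ induces the graph of an accepted mask.

The results of [12] show that $p^{\mathcal P}$ is adequate with $\tau=0$. By Thm. 2, so is $c^{\mathcal P}$.

**Theorem 3.** *[Lower Bound for Directed-Backboned Masks] For every large $n$ there is a PAG on $n$ variables for which every adequate monotone program has size $\Omega(n^3/\log^3n)$.*

## 5 Discussions

For $\mathcal P$-NCMs, the worst-case monotone cost of excluding inducing paths is cubic up to logarithmic factors (Thms. 2 and 3). On unrestricted masks it is at least quartic, again up to logarithmic factors (Thm. 1). The directed backbone, with its accompanying constraints, thus gives a provable polynomial saving.

Monotonicity cannot be removed from either lower bound. Strassen's algorithm [10], which subtracts intermediate results, evaluates $c^{\mathcal P}$ in $O(n^{2.81})$ operations and the constraint of Prop. 1 in $O(kn^{3.81})$.

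Two questions remain open. For unrestricted masks and unbounded path length, our bounds are $\Omega(n^4/\log^4n)$ and $O(n^5)$, and we do not close this gap. Also, equal feasible sets need not give equal optimization behavior. We report no experiments and make no claim about training with $c^{\mathcal P}$.

## References

[1] N. Alon and R. B. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica*, 7, 1987.

[2] R. Bhattacharya, T. Nagarajan, D. Malinsky, and I. Shpitser. Differentiable causal discovery under unmeasured confounding. *AISTATS*, 2021.

[3] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[4] Z. Hu and R. Evans. Faster algorithms for Markov equivalence. *UAI*, 2020.

[5] A. Nazaret, J. Hong, E. Azizi, and D. Blei. Stable differentiable causal discovery. *ICML*, 2024.

[6] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62, 1997.

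[7] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.

[8] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

[9] I. Shpitser, R. Evans, and T. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.

[10] V. Strassen. Gaussian elimination is not optimal. *Numerische Mathematik*, 13, 1969.

[11] G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[12] H. Yang, A. Ejaz, Y. Pan, and E. Bareinboim. Characterizing Markov-equivalent causal models with latent variables for neural partial identification. *NeurIPS*, 2026.

[13] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

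[14] X. Zheng, B. Aragam, P. Ravikumar, and E. Xing. DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*, 2018.

# Appendices

## A Background and Definitions

**Fact 1** ([13, Lemma A.1]). If a PAG has an edge between $a$ and $b$ with an arrowhead at $b$, and $b\circ\!\!-\!\!\circ c$, then it has an edge between $a$ and $c$ with an arrowhead at $c$.

**Fact 2** ([13, Thm. 2]; [12, Lemma 3]). Turn every $\circ\!\!\to$ of $\mathcal P$ into $\to$, and orient the $\circ\!\!-\!\!\circ$ subgraph acyclically without unshielded colliders. The result is a MAG in the class of $\mathcal P$. For any given $v$, there is such an orientation in which no $\circ\!\!-\!\!\circ$ edge points into $v$.

**Fact 3** (from [12, Def. 1]). The ordered non-colliders of $\mathcal P$ include its unshielded non-colliders. There are no others unless some variable is the middle of both an unshielded collider and an unshielded non-collider.

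**Fact 4** (from [12, Def. 26]). If $u\to v$ is visible in $\mathcal P$, then in every MAG of its class some vertex not adjacent to $v$ is joined to $u$ by an edge or a collider path with an arrowhead at $u$.

An *$r$-sunflower* is a family of $r$ distinct sets whose pairwise intersections all equal one set, called the *core*.

**Fact 5** ([3]). A family of $j$-element sets with no $(r+1)$-sunflower has at most $j!\,r^j$ members.

## B Supporting Lemmas

### B.1 Lemmas over graphs

**Lemma 1** (Walks to Paths). *An inducing walk between $x\ne y$ yields an inducing path between them that is no longer.*

*Proof.* Pass to a subwalk from $x$ to $y$ with no internal occurrence of either. If an internal vertex repeats, delete the portion between two of its occurrences. The remaining occurrence is still a collider. Repeat until no vertex repeats. □

**Lemma 2** (Backbone). *Let $\mathcal G$ be the graph of an admissible mask. Let $M$ consist of the directed edges of $\mathcal G$ and the bidirected edges of $\mathcal P$.*

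1. *$M$ is a MAG with the adjacencies of $\mathcal P$ and the ancestral relations of $\mathcal G$.*
2. *If $w\leftrightarrow w'$, $w\to v$ and $w'\to v$ in $M$, then $K_v(w)=K_v(w')$.*

*Proof.* (1) By acyclicity, each $\circ\!\!-\!\!\circ$ edge receives exactly one direction. Suppose two of them are oriented as $a\to b\leftarrow c$. The non-collider constraint forces $a$ and $c$ to be adjacent in $\mathcal P$. By Fact 1, an arrowhead on their edge would force an arrowhead at $b$ on one of the two circle edges. Hence $a\circ\!\!-\!\!\circ c$, and the collider is shielded within the circle subgraph. Fact 2 now applies. The ancestral relations agree because the directed edges do.

(2) Suppose $w\circ\!\!-\!\!\circ v$ in $\mathcal P$. By Fact 1, the edge between $w'$ and $v$ has an arrowhead at $v$. It is not bidirected, so $w'\in\mathrm{pa}_{\mathcal P}(v)$. Fact 2 then gives a MAG containing $w'\to v\to w$ and $w\leftrightarrow w'$, which contradicts ancestrality. Thus $w\in\mathrm{pa}_{\mathcal P}(v)$, and by symmetry $w'\in\mathrm{pa}_{\mathcal P}(v)$. Since $w\leftrightarrow w'$ in $\mathcal P$, they lie in one block. □

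### B.2 A lemma over programs

Fix $d\in\{3,4\}$ and disjoint sets $W_1,\dots,W_d$ of size $N$. There is one input $e_{uv}=e_{vu}$ for each pair of vertices in different parts. We use two kinds of $0/1$ input.

- A *transversal* $Q$ has one vertex in each part. The input $E_Q$ has $e_{uv}=1$ exactly when $u,v\in Q$.
- A *labelling* $\chi$ gives each $v\in W_i$ a bit $\chi_v(j)$ for every $j\ne i$. The sum of these bits is odd if $i=1$ and even otherwise. For $u\in W_i$ and $v\in W_j$, the input $E_\chi$ has $e_{uv}=1$ exactly when $\chi_u(j)=\chi_v(i)$.

No transversal is a clique of $E_\chi$: its bits would be equal in pairs, yet their total is odd.

**Lemma 3** (Cliques against Parity). *A monotone program with $\pi(E_Q)>\pi(E_\chi)$ for all $Q$ and $\chi$ has size $\Omega(N^d/\log^dN)$.*

*Proof.* We may assume that the size $s$ is at most $N^d$. Choose an integer $r\ge2$ with $r=O(\log N)$ and
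$$N^d(N+1)^d(7/8)^r<1/8.\tag{1}$$
A *small set* is a proper subset of a transversal. There are at most $(N+1)^d$ of them. A family of small sets is *closed* if it contains all small supersets of its members and the core of each of its $r$-sunflowers.

**Step 1: Approximators.** To every input, constant and operation $g$ we attach a real function $F_g$ on small sets such that each family $\{S:F_g(S)\ge\theta\}$ is closed. In particular, $F_g$ is nondecreasing under inclusion.

For the input $e_{uv}$, take the indicator of $\{u,v\}\subseteq S$. For a constant, take that constant. For $g=\varphi(a,b)$, let $\widetilde F(S)=\varphi(F_a(S),F_b(S))$. Start with an empty family and visit the values $\theta$ of $\widetilde F$ in decreasing order. At stage $\theta$, insert the missing sets with $\widetilde F(S)=\theta$. Then insert missing supersets and cores, one at a time, until the family is closed.

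Let $F_g(S)$ be the value $\theta$ at which $S$ is inserted. Then $F_g\ge\widetilde F$. For each insertion of a core, record one $r$-sunflower that justified it. In total, at most $s(N+1)^d$ sunflowers are recorded.

**Step 2: The output approximator is low.** Draw $\chi$ uniformly, so that different vertices have independent labels. Call a small set *consistent* if it is a clique of $E_\chi$.

Let $C\subseteq S$ be small, and condition on labels of $C$ that make it consistent. Reveal the other vertices of $S$ one at a time. Each must match at most $d-2$ prescribed bits, and any $d-2$ of its bits are independent and uniform. Since $S$ contains at most three pairs, it is consistent with conditional probability at least $1/8$.

Say that a recorded sunflower *fails* if its core is consistent but none of its members is. Given the labels of the core, the members are consistent independently, because they are disjoint outside the core. A failure therefore has probability at most $(7/8)^r$. By (1), the probability that any recorded sunflower fails is below $1/8$.

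If none fails, then
$$g(E_\chi)\ge F_g(S)\quad\text{for all $g$ and all consistent $S$.}\tag{2}$$
This holds for inputs and constants. For operations, use induction on the program and then on the order of insertion.

- A set inserted directly satisfies (2) by monotonicity of $\varphi$.
- A consistent set inserted as a superset contains an earlier member, which is also consistent.
- A consistent core has a consistent member in its recorded sunflower, and that member was inserted earlier.

In the last two cases, the earlier set has at least as large a value of $F_g$, so (2) follows.

Each small $S$ is consistent with probability at least $1/8$. Hence some $\chi$ makes it consistent while no sunflower fails. Applying (2) to the output gives
$$F_{\rm out}(S)\le\max_\chi\pi(E_\chi)<\pi(E_Q)\quad\text{for all small $S$ and all $Q$.}\tag{3}$$

**Step 3: Every transversal is lost somewhere.** Write $F_g[Q]=\max_{S\subsetneq Q}F_g(S)$. For inputs and constants, this equals their value on $E_Q$. By (3), there is a first operation $g=\varphi(a,b)$ with $F_g[Q]<g(E_Q)$. Since $F_a[Q]\ge a(E_Q)$ and $F_b[Q]\ge b(E_Q)$, we get
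$$F_g[Q]<\varphi(F_a[Q],F_b[Q]).\tag{4}$$
We say that $g$ *loses* $Q$.

**Step 4: Each operation loses few transversals.** Call $S$ *critical* for $a$ if $F_a$ is strictly smaller on every proper subset of $S$. The critical sets contain no $(r+1)$-sunflower. Otherwise, $r$ of its members would properly contain the core $C$. Closedness would make $F_a(C)$ at least the least of their values, contradicting the criticality of the member with that value.

Suppose $g=\varphi(a,b)$ loses $Q$. Choose inclusion-minimal sets $S,S'\subsetneq Q$ that attain $F_a[Q]$ and $F_b[Q]$. They are critical for $a$ and $b$, respectively. If $S\cup S'$ were small, then
$$F_g[Q]\ge\widetilde F(S\cup S')\ge\varphi(F_a[Q],F_b[Q]),$$
contrary to (4). Thus $S\cup S'=Q$.

Let $j=|S|$. By Fact 5 there are at most $j!\,r^j$ choices of $S$, and then at most $2^j$ choices of $I=S\cap S'$. The set $S'\setminus I$ has $d-j$ elements. As $S'$ ranges over the critical sets for $b$ that contain $I$, these differences contain no $(r+1)$-sunflower. So there are at most $(d-j)!\,r^{d-j}$ choices for it.

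Summing over $j$, one operation loses $O(r^d)$ transversals. All $N^d$ transversals are lost, so $s=\Omega(N^d/r^d)$. □

## C Proofs

In the two lower-bound constructions, up to four isolated variables may be added to reach exactly $n$ variables. They affect none of the arguments.

### Proof of Proposition 1

Squaring $I+\mathbf m^D$ a total of $\lceil\log_2n\rceil$ times gives a matrix $T$ with $T_{uv}>0$ exactly when $u\in\mathrm{An}(v)$. Let $W=\mathbf m^D+\mathbf m^B$. For each ordered non-adjacent pair $(x,y)$, put $\alpha_v=T_{vx}+T_{vy}$ and
$$\rho^1_v=\alpha_vW_{xv},\qquad \rho^{\ell+1}_v=\rho^\ell_v+\alpha_v\sum_u\rho^\ell_u\,m^B_{uv}.$$
By induction, $\rho^\ell_v>0$ exactly when some walk of between 1 and $\ell$ steps from $x$ to $v$ stays in $\mathrm{An}(\{x,y\})$, has only colliders internally, and ends with an arrowhead at $v$.

Output the sum of $W_{xy}+\sum_v\rho^{k-1}_vW_{yv}$ over these pairs. Lemma 1 gives correctness. Each pair costs $O(kn^2)$ operations, and $T$ costs $O(n^3\log n)$. □

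### Proof of Theorem 1

Let $N=\lfloor n/5\rfloor$ and $(W_1,W_2,W_3,W_4)=(X,Y,A,B)$. Add a copy $y'$ of each $y\in Y$. The bidirected graph joining all pairs except those in $X\times Y$ is a MAG, since no vertex has a proper ancestor. Let $\mathcal P$ be its PAG.

Given an input $e$, form a diagram with every edge $y'\to y$ and with the following further edges.

| Input equal to 1 | Edge |
|---|---|
| $e_{xy}$ | $x\leftrightarrow y'$ |
| $e_{ya}$ | $y'\leftrightarrow a$ |
| $e_{ab}$ | $a\leftrightarrow b$ |
| $e_{yb}$ | $b\leftrightarrow y$ |
| $e_{xa}$ | $a\to x$ |
| $e_{xb}$ | $b\to x$ |

All directed edges end in $X\cup Y$, whose vertices have no children, so the diagram is acyclic. Each mask entry is a constant or an input. Hence $\pi$ becomes a monotone program in $e$ of the same size.

The diagram of $E_Q$ contains the four-edge inducing path of Example 2. We claim that the diagram of $E_\chi$ satisfies projected adjacency.

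Suppose it has an inducing path between $x\in X$ and $y\in Y$. The endpoints are non-adjacent and have no children, so every edge of the path is bidirected. The path lies in
$$\mathrm{An}(\{x,y\})=\{x,y,y'\}\cup\{a:e_{xa}=1\}\cup\{b:e_{xb}=1\}.$$
By the table, it has the form
$$x\leftrightarrow y'\leftrightarrow a_1\leftrightarrow b_1\leftrightarrow\cdots\leftrightarrow a_\ell\leftrightarrow b_\ell\leftrightarrow y,\qquad\ell\ge1.$$
Thus $e_{xy}=e_{ya_1}=e_{yb_\ell}=e_{xa_1}=e_{xb_\ell}=1$. The alternating portion gives
$$\chi_{a_1}(4)=\chi_{b_1}(3)=\dots=\chi_{a_\ell}(4)=\chi_{b_\ell}(3),$$
so $e_{a_1b_\ell}=1$ as well. Then the transversal $\{x,y,a_1,b_\ell\}$ is a clique of $E_\chi$, which is impossible.

It follows that $\pi(E_Q)>\pi(E_\chi)$ for all $Q$ and $\chi$. Lemma 3 with $d=4$ completes the proof. □

### Proof of Corollary 1

Replace each matrix entry by the indicator that it is positive. Sums become disjunctions, products become conjunctions, and the entrywise maps become identities. A series with positive coefficients becomes a transitive closure, which Warshall's recurrence computes with $O(n^3)$ conjunctions and disjunctions.

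A formula with $t$ matrix operations therefore gives a monotone program of size $O(tn^3)$. On acyclic $0/1$ masks, this program outputs 1 for violations and 0 otherwise. Thm. 1 gives $t=\Omega(n/\log^4n)$. □

### Proof of Theorem 2

Def. 3 uses $R+1$ matrix products and $O(n^2)$ other operations per round. The operations are smooth, preserve nonnegativity, and are nondecreasing on nonnegative arguments. This proves the first assertion.

Now fix an admissible mask with graph $\mathcal G$, and let $M$ be as in Lemma 2. The supports of $H_t$ and $L_t$ are nondecreasing in $t$.

**A positive value implies a violation.** We show by induction that:

- (a) if $(H_t)_{uv}>0$, then $\mathcal G$ has a bidirected walk from $u$ to $v$ inside $\mathrm{An}(\{u,v\})$;
- (b) if $(L_t)_{av}>0$, then $a\to v$, and $\mathcal G$ has a bidirected walk from $a$ to $v$ inside $\mathrm{An}(v)$.

Statement (a) is immediate for $t=0$. Assume it for $t$, and let $(L_t)_{av}>0$. Some $u\in K_v(a)$ has $u\to v$ and $(H_t)_{uv}>0$. Either $a=u$, or $a$ is joined to $u$ by bidirected edges within $\mathrm{pa}_{\mathcal P}(v)$. Appending the walk from (a) proves (b).

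If also $(H_t)_{ba}>0$, concatenation gives a bidirected walk from $b$ to $v$. It lies in $\mathrm{An}(\{b,v\})$ because $a\to v$. This proves (a) for $t+1$.

If $c^{\mathcal P}>0$, some non-adjacent pair $(z,v)$ has $(H_R)_{zv}>0$, or has $z\to a$ and $(L_R)_{av}>0$ for some $a$. Either case gives an inducing walk, and Lemma 1 gives an inducing path.

**A violation implies a positive value.** Suppose that $c^{\mathcal P}=0$ and that $\mathcal G$ has an inducing path between non-adjacent $x$ and $y$. For $t\le R$, let $\mathcal G_t$ have the directed edges of $M$ and bidirected edges on the support of $H_t$. Thus $\mathcal G_0=\mathcal G$.

Since $c^{\mathcal P}=0$, each bidirected edge of $\mathcal G_t$ joins a pair adjacent in $M$. Call a step along such an edge *fixed* if the pair is bidirected in $M$, and a *bow step* if the pair is directed in $M$.

Let $\beta_t$ be the least number of bow steps on an inducing walk between $x$ and $y$ in $\mathcal G_t$. Then $\beta_0\le n-1$. Also $\beta_t\ge1$, because a walk without bow steps lies in $M$, contradicting Lemma 1 and the maximality of $M$. We will prove
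$$\beta_{t+1}\le\tfrac23\beta_t\qquad(t<R).\tag{5}$$
This gives $\beta_R<1$, the desired contradiction.

Fix a walk that attains $\beta_t$, and any bow step on it, between $u$ and $v$ with $u\to v$. Follow the walk from $u$, in the direction away from this step, for as long as the steps are fixed. Denote the vertices of this run by $u=w_0,w_1,\dots,w_h$, where $h\ge0$.

**Step 1: The run lies in one block.** We show that $w_i\in K_v(u)$ for all $i$. This implies $(L_t)_{w_iv}>0$, and hence $w_i\to v$. The case $i=0$ is clear.

Assume the claim for some $i<h$. Then $w_{i+1}\ne v$, since $M$ has no bows, and $(H_tL_t)_{w_{i+1}v}>0$. So $w_{i+1}\leftrightarrow v$ in $\mathcal G_{t+1}$, and the two vertices are adjacent in $M$. Two orientations are impossible:

- If $v\to w_{i+1}$ in $M$, then $w_i\to v\to w_{i+1}\leftrightarrow w_i$ contradicts ancestrality.
- If $v\leftrightarrow w_{i+1}$ in $M$, this edge can replace the portion of the walk between them. That removes a bow step and contradicts minimality.

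Hence $w_{i+1}\to v$, and Lemma 2(2) gives $w_{i+1}\in K_v(u)$.

**Step 2: The run ends at another bow step.** If the walk ended at $w_h$, we could replace the portion between $w_h$ and $v$ by the edge $w_h\to v$. This would remove a bow step.

Suppose the next step is directed. Since $w_h$ is then a collider, the step is $z\to w_h$, where $z$ is an end of the walk. Now $z$ is a proper ancestor of $v$, and $(\mathbf m^DL_t)_{zv}>0$. Since $c^{\mathcal P}=0$, the vertices $z$ and $v$ are adjacent in $M$, and ancestrality gives $z\to v$. Using this edge would again remove a bow step.

The next step is therefore a bow step, say between $w_h$ and $b$. We have $b\ne v$, since otherwise deleting the closed portion would remove two bow steps. Also $(H_tL_t)_{bv}>0$. Thus the portion between $b$ and $v$, which contains two consecutive bow steps, can be replaced by one bidirected edge of $\mathcal G_{t+1}$. Call these two bow steps *linked*.

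**Step 3: Many replacements are disjoint.** List the $\beta_t$ bow steps in their order along the walk. Links join consecutive entries, and by Step 2 every entry has a link. The link graph is thus a disjoint union of paths, each with at least two vertices. A path on $j\ge2$ vertices has a matching of size $\lfloor j/2\rfloor\ge j/3$, so there are at least $\beta_t/3$ disjoint links.

Their portions of the walk share no step. Replace all of them at once. The result is an inducing walk in $\mathcal G_{t+1}$, and each replacement lowers the number of bow steps by at least one. This proves (5). □

### Proof of Theorem 3

**Step 1: The PAG.** Let $N=\lfloor n/4\rfloor\ge2$ and $(W_1,W_2,W_3)=(X,A,B)$. Add a twin $x'$ for each $x\in X$. Let $Z$ consist of $X$ and these twins, and let $C=A\cup B$. Define a graph $M$ with

- a complete acyclic directed graph on $C$;
- every directed edge from $C$ to $Z$;
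- a bidirected edge between every two vertices of $Z$ that are not twins.

Only twins are non-adjacent, and the vertices of $Z$ have no children. So, in $M$ with any bows added, an inducing path between $x$ and $x'$ is exactly a bidirected path between them with interior in $C$. The graph $M$ is ancestral and has no such path, so it is a MAG. Let $\mathcal P$ be its PAG. The graph $M$ with bows added lies in the MEC exactly when it has no such path, since it then induces $M$.

We record three properties of $\mathcal P$.

- Every edge $z\leftrightarrow w$ of $M$ is bidirected in $\mathcal P$. The vertex $w$ is an unshielded collider between $z$ and its twin, and the same holds with $z$ and $w$ exchanged.
- No edge is visible. In $M$, all edges into $C$ are directed and start in $C$, whose vertices are adjacent to all others, so the condition in Fact 4 fails.
- By Fact 3, the ordered non-colliders are the triples $\langle x,c,x'\rangle$ with $c\in C$.

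**Step 2: The test masks.** For an input $e$ and $\varepsilon\in(0,1]$, let $\mathbf m(e,\varepsilon)$ equal 1 on the edges of $M$. Its other nonzero entries, up to symmetry, are given by
$$m^B_{xa}=\varepsilon e_{xa},\qquad m^B_{ab}=\varepsilon e_{ab},\qquad m^B_{bx'}=\varepsilon e_{xb}.$$
By Step 1, these masks are acyclic and follow the backbone parameterization. Let $\pi$ be an adequate monotone program with threshold $\tau$.

For $e=E_Q$, the added edges form a single path $x\leftrightarrow a\leftrightarrow b\leftrightarrow x'$. No vertex of $C$ has bidirected edges to both twins, so the mask is admissible. Its graph is outside the MEC. Soundness gives
$$\pi(\mathbf m(E_Q,\varepsilon))>\tau\quad\text{for all $Q$ and all $\varepsilon\in(0,1]$.}\tag{6}$$

For $e=E_\chi$, color $x$ with $\chi_x(2)$ and $x'$ with $\chi_x(3)$. Color each vertex of $C$ with the common value of its two bits. Twins have different colors, and every added edge joins equal colors. Hence the resulting graph $\mathcal G_\chi$, which does not depend on $\varepsilon$, lies in the MEC.

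**Step 3: Expressiveness forces acceptance.** Give each bidirected edge of $\mathcal G_\chi$ an independent Bernoulli$(1/4)$ exogenous bit. Let each variable be the sum modulo 2 of its parents and of the bits on its incident bidirected edges. This SCM induces $\mathcal G_\chi$. Every SCM with the same $\mathbf P^{\mathcal L_3}$ has a diagram that contains $\mathcal G_\chi$, for the following reasons.

- Suppose $u\to v$. Under interventions on all variables other than $v$, changing only $u$ changes the response of $v$ almost surely. So $u$ must be an argument of the mechanism of $v$.
- Suppose $u\leftrightarrow v$. Let $\xi_u$ be the response of $u$ when all other variables are set to 0, and define $\xi_v$ likewise. They share exactly one bit, so
$$\mathbb E(-1)^{\xi_u+\xi_v}=4\,\mathbb E(-1)^{\xi_u}\,\mathbb E(-1)^{\xi_v}\ne0.$$
The two responses are dependent, so the exogenous arguments of $u$ and $v$ must be dependent.

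By expressiveness, for each $\chi$ there is an accepted mask $\mathbf m_\chi$ whose graph contains $\mathcal G_\chi$. Because it is admissible, its positive directed entries equal 1, as do its entries on the bidirected edges of $\mathcal P$.

There are finitely many labellings, so we may let $\varepsilon$ be the least positive entry among all the masks $\mathbf m_\chi$. Then $\mathbf m(E_\chi,\varepsilon)\le\mathbf m_\chi$ entrywise, and monotonicity gives
$$\pi(\mathbf m(E_\chi,\varepsilon))\le\tau\quad\text{for all $\chi$.}\tag{7}$$

The map $e\mapsto\pi(\mathbf m(e,\varepsilon))$ is a monotone program of the same size as $\pi$, since multiplication of an input by $\varepsilon$ can be absorbed into the operations that read it. By (6), (7) and Lemma 3 with $d=3$, its size is $\Omega(n^3/\log^3n)$. □
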